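# Support Identification for Precision Matrix Estimation under Total Positivity Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long it takes to find the graph of the Gaussian maximum likelihood estimator under total positivity (MTP₂). The fast projected Newton-like method of Cai, Cardoso, Palomar and Ying identifies this graph in finitely many iterations. We show that it can need $2^{\Omega(p)}$ iterations in dimension $p$. This happens from a diagonal starting point, on covariance matrices close to the identity with entries of $O(\log p)$ bits, while the method gains a decimal digit per iteration. The reason is that the estimator can evaluate arithmetic circuits, and can therefore contain an edge of weight $2^{-2^{\Omega(p)}}$. The same construction shows that deciding a single edge is polynomial-time equivalent to PosSLP, as is checking strict complementarity. The hardness of deciding an edge extends to the graphical lasso.

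## 1 Introduction

A Gaussian distribution is MTP₂ exactly when its precision matrix is an *M-matrix*. Maximum likelihood under this constraint tends to give sparse estimates even without a penalty [2, 3], and the graph of nonzero entries is often the output of interest.

Cai, Cardoso, Palomar and Ying [1] compute the estimator with a fast projected Newton-like method (FPN). They prove that, under strict complementarity, its set of free variables equals the support of the estimator after finitely many iterations. Their theorem does not bound this number. The method also has a parameter $\delta$ that must lie below the smallest nonzero entry of the unknown solution. How long can the wait be, and how small must $\delta$ be?

One expects a short wait on well-conditioned data of modest precision. The error decays geometrically, and identification occurs once the error is small compared with the complementarity margin. For strongly convex quadratic programs, Cramer's rule shows that a nonzero margin is at worst exponentially small in the input length, so polynomially many iterations suffice. This expectation fails for precision matrices.

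### 1.1 Contributions

1. We construct two well-conditioned instances whose estimated graphs differ in one edge. For $2^{\Omega(p)}$ iterations, FPN alternately frees and restricts that edge on both instances, and its iterates have the same graph on both. This lower bound is unconditional.

2. We show that deciding one edge is PosSLP-hard, for both the MTP₂ estimator and the graphical lasso [4]. So is checking the strict complementarity assumption, for which [1] asks for verifiable conditions.

3. We give complementary positive results. The MTP₂ graph can be found with polynomially many exact arithmetic operations, and randomizing the penalty makes the margin inverse polynomial at any sample size.

**Notation:** $\|\cdot\|$ is the Frobenius norm, and matrix errors refer to it unless stated otherwise. The graph of a symmetric matrix consists of its nonzero off-diagonal positions. $A_{\mathcal H}$ is the adjacency matrix of a graph $\mathcal H$. For a pair $e=\{i,j\}$, we write $X_e=X_{ij}$, and $N_e$ is the adjacency matrix of that single edge. The map $\pi_F$ keeps the entries indexed by $F$ and zeroes the rest, and $\bar\pi_F=\mathrm{id}-\pi_F$.

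## 2 Problem Formulation and Related Work

### 2.1 Problem formulation

Let $\mathcal M^p$ be the set of symmetric positive definite matrices with nonpositive off-diagonal entries. Given a covariance matrix $S$, symmetric weights $\lambda_{ij}\ge0$ with $\lambda_{ii}=0$, and a set $\mathcal E$ of forbidden pairs, the estimator is

$$X^\star=\arg\min\{f(X):X\in\mathcal M^p,\ X_e=0\ \forall e\in\mathcal E\},\qquad f(X)=-\log\det X+\langle S-\lambda,X\rangle. \tag{1}$$

Here $\nabla f(X)=S-\lambda-X^{-1}$. A feasible point is the unique minimizer if and only if the gradient vanishes on its support and is nonpositive on the other pairs outside $\mathcal E$ [1, Theorem 4.1]. Define the *margin*

$$\mu=\min_{e\notin\mathcal E}\big(|X^\star_e|+|[\nabla f(X^\star)]_e|\big),$$

where $e$ ranges over off-diagonal pairs. Strict complementarity [1, Assumption 4.3] says that $\mu>0$.

At iteration $k$, FPN uses a threshold $0\le\epsilon_k\le\delta$ to form the *restricted* set

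$$\mathcal I_k=\mathcal E\cup\{(i,j):-\epsilon_k\le[X_k]_{ij}\le0,\ [\nabla f(X_k)]_{ij}<0\}.$$

Its complement $\mathcal F_k$ is the *free* set. The search direction is $P_k=\pi_{\mathcal F_k}(X_k\,\pi_{\mathcal F_k}(\nabla f(X_k))\,X_k)$. The next iterate is $\pi_{\mathcal F_k}(X_k-\gamma_kP_k)$ with positive off-diagonal entries clipped to zero. The step $\gamma_k$ is the first of $1,\beta,\beta^2,\dots$ for which $X_{k+1}\succ0$ and

$$f(X_k)-f(X_{k+1})\ge\alpha\big(\gamma_k\langle\nabla f(X_k),P_k\rangle+\langle\nabla f(X_k),\pi_{\mathcal I_k}X_k\rangle\big). \tag{2}$$

A *straight-line program* starts from $a_0=1$ and obtains each later integer by adding, subtracting or multiplying two earlier ones. PosSLP asks whether the last integer is positive. It is not known to be in P or NP, and the sum-of-square-roots problem reduces to it [10].

### 2.2 Related work

Finite identification goes back to Bertsekas [5, 6]. Liang, Fadili and Peyré [7] and Nutini, Schmidt and Hare [8] bound the identification time of proximal gradient methods in terms of the margin. In the strongly convex case, the bound in [8] is proportional to $\log(1/\mu)$. These works do not relate $\mu$ to the input length. The exponential lower bound of Mairal and Yu [9] concerns a whole lasso path, whereas ours concerns one fixed problem.

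Doubly exponential numbers occur in Khachiyan's semidefinite programs; see [14] for a recent account of exact and approximate convex optimization. PosSLP-hardness is known for semidefinite feasibility [11] and recursive Markov chains [12]. In those problems, arithmetic gates can be written into the constraints. In our instances only $S$ can be chosen, and it stays near the identity. We are not aware of earlier results of this kind for (1) or the graphical lasso.

Several ideas are borrowed. Simulating arithmetic through low-order Taylor terms at a tiny scale appears in [15]. Our removal of signs by doubling variables is modeled on Gremban's reduction for linear systems [16]. The upper bound follows the scheme of Newton's method plus algebraic separation [10, 13], with variable fixing in the spirit of [17]. The result for random penalties is an isolation argument as in [18], and quantifies a case of generic nondegeneracy [19].

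## 3 Proposed Construction

We first encode a program in a Gaussian model with both signs, and then convert that model into an instance of (1). Throughout, $p$ is the final dimension, $r\in(0,1/40]$ is a fixed rational number, and

$$\tau=p^{-4},\qquad\eta=p\tau=p^{-3}.$$

We take $p$ sufficiently large in terms of $r$. Constants in $O(\cdot)$ are absolute, except that bit lengths may depend on $r$.

### 3.1 Arranging a program in layers

A *layered program* has layers $0,\dots,m+n$, where $n\ge1$ and $m\ge2n+1$. Each node $k$ in a layer $l\ge1$ has one or two *terms* $(i,j,s)$, where $i\ne j$ lie in layer $l-1$ and $s=\pm1$. Its value is $v_k=\sum s\,v_iv_j$, and the nodes of layer $0$ have value $1$.

Every layer has two *unit* nodes $o_l,o_l'$. For $l\geq1$ their only term is $(o_{l-1},o'_{l-1},+1)$. Layers $0,\dots,m$ have no other nodes. Each term of $k$ defines a *triple* $T=\{i,j,k\}$ with sign $s_T=s$, and we require each node to lie in at most ten triples. The output is a node of the last layer with $v_{\rm out}\neq0$.

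**Proposition 3.1.** *From a straight-line program computing $a$, one can build in polynomial time a layered program with $v_{\rm out}=2a-1$.*

The proof is in Appendix A.1. Increasing $m$ makes the program as large as needed. We also pad every node outside layer $0$ to exactly ten triples. Each added triple has sign $+1$ and contains two new *dummy* nodes.

### 3.2 Encoding the program in a Gaussian model

For every node $k$, take standard Gaussian variables $u_k,u_k'$ with correlation $x_k$, independently across nodes. Put $b=2\tau^4$. For every triple $T$ and each of the four patterns $\chi\in\{\pm1\}^T$ with product $s_T$, add a *gate* variable

$$z_{T,\chi}=\tau^2\sum_{k\in T}\frac{u_k+\chi_ku_k'}{1+\chi_kx_k}+\varepsilon_{T,\chi},\qquad \operatorname{Var}(\varepsilon_{T,\chi})=R_{T,\chi}:=1+b\sum_{k\in T}\frac{\chi_kx_k}{1+\chi_kx_k}, \tag{3}$$

with independent centered Gaussian noises. Let $K(x)$ be the precision matrix of all these variables. Set

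$$g=\frac{4b^3}{1+40b+20b^2},$$

and fix $x_k=g^2$ on layer $0$ and $x_k=0$ on dummy nodes.

Let $\mathcal G$ be the graph on the variables with two kinds of non-edges: pairs of gate variables, and pairs $\{u_k,u_k'\}$ with $k$ outside layer $0$. For $k\in T$, formula (3) gives

$$\operatorname{Cov}(z_{T,\chi},u_k)=\tau^2,\qquad \operatorname{Cov}(z_{T,\chi},u_k')=\chi_k\tau^2,\qquad \operatorname{Var}(z_{T,\chi})=1+3b.$$

Thus the entries of $K(x)^{-1}$ on the diagonal and on $\mathcal G$ are explicit members of $\{0,1,1+3b,\pm\tau^2,g^2\}$. They do not depend on the remaining unknowns $x_k$. Requiring $K(x)$ to vanish on the non-edges makes these unknowns run the program.

**Proposition 3.2.** *There is an $x$ with $\max_k|x_k|\le2g^2$ such that $K=K(x)$ vanishes on the non-edges of $\mathcal G$, every entry of $K-I$ is $O(\tau^2)$, and*

$$\operatorname{sign}x_{\rm out}=\operatorname{sign}v_{\rm out},\qquad 0<|x_{\rm out}|\le2^{-2^m}.$$

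The proof is in Appendix A.2.

### 3.3 Enforcing total positivity

Replace each vertex $u$ of $\mathcal G$ by two adjacent twins $(u,+),(u,-)$, and each edge by all four edges between the corresponding twins. Add three *hubs* $1,2,3$, adjacent to every other vertex except that $\{1,3\}$ is a non-edge. Call this graph $\mathcal H$. Its order is $p$, which is proportional to the number of nodes.

Let $\Sigma_0$ equal $(r^{|i-j|})_{i,j\le3}$ on the hub block and the identity elsewhere, and put $B=\Sigma_0^{-1}$. Let $A=N_{\{1,2\}}+N_{\{2,3\}}$ and $N=N_{\{1,3\}}$. Let $Q$ have one column for each vertex $u$ of $\mathcal G$, with entries $\pm1/\sqrt2$ at $(u,\pm)$ and zeros elsewhere. Define

$$Z=B-\tau(I+A_{\mathcal H}),\qquad \bar X=Z+Q(K-I)Q^\top,\qquad W=\bar X^{-1}.$$

We single out the non-edge $e=\{(u_{\rm out},+),(u'_{\rm out},-)\}$ and put $\sigma=|x_{\rm out}|/2$. The instance has $\lambda=0$, $\mathcal E=\varnothing$, and

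$$S_{ij}=\begin{cases}W_{ij}&\text{on the diagonal and on }\mathcal H,\\ [Z^{-1}]_{ij}&\text{on }e,\\ 0&\text{elsewhere.}\end{cases} \tag{4}$$

**Proposition 3.3.** *The matrix $S$ is computable in polynomial time, has rational entries of $O(\log p)$ bits, and satisfies $S=I+rA+O(\eta)$. The graph of $X^\star$ is $\mathcal H+e$ if $v_{\rm out}>0$, and $\mathcal H$ if $v_{\rm out}<0$. In both cases $\|X^\star-\bar X\|\le16\sigma$ and $0<\mu\le16\sigma$.*

The proof is in Appendix A.3.

**Remark 3.4.** The matrix $K$ also vanishes between variables that share no triple, so those edges may be deleted from $\mathcal G$. Then $\mathcal H$ has $O(p)$ edges. All proofs remain valid, except that the entries of $S$ now have $O(p\log p)$ bits, by Cramer's rule.

## 4 Complexity Analysis

Our main result describes the trajectory of FPN in exact arithmetic.

**Theorem 4.1.** *Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. There is $c>0$ such that, for infinitely many $p$, there are matrices $S^+,S^-$ with $O(\log p)$-bit rational entries and $\|S^\pm-I\|\le1/10$ for which the following holds with $\lambda=0$ and $\mathcal E=\varnothing$.*

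*(a) The minimizers have graphs $\mathcal H+e$ and $\mathcal H$, respectively. Both satisfy $0<\mu\le2^{-2^{cp}}$, and for $S^+$ we have $0<|X^\star_e|\le2^{-2^{cp}}$.*

*(b) Run FPN on either instance from $X_0=I$ or $X_0=\operatorname{diag}(S)^{-1}$, with any thresholds $\epsilon_k\le p^{-4}/2$. For all $k\le2^{cp}$, it takes unit steps and $\|X_k-X^\star\|\le10^{-k}$.*

*(c) For $4\log_2p\le k\le2^{cp}$, the graph of $X_k$ is $\mathcal H$, and $e$ is free exactly when $k$ is even.*

The proof is in Appendix A.4. The identification time in [1, Theorem 4.4] is therefore exponential on both instances. On $S^+$, every $\delta$ allowed in [1] is doubly exponentially small, so the condition on the thresholds holds automatically.

The oscillation comes from the FPN scaling matrix, which is a block of the inverse Hessian rather than the inverse of a block. A unit step slightly overshoots on the hubs. The resulting alternating error reaches $e$ and masks the true margin.

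The next theorem concerns all algorithms.

**Theorem 4.2.** *PosSLP reduces in polynomial time to each of the following problems, even when the entries of $S$ have $O(\log p)$ bits, $\|S-I\|\le1/10$, and $\mathcal E=\varnothing$:*

*(a) deciding whether a given pair is an edge of $X^\star$, with $\lambda=0$;*

*(b) deciding whether $\mu=0$, with $\lambda=0$;*

*(c) deciding whether a given pair is an edge of the graphical lasso, or of $X^\star$, with uniform off-diagonal penalty $p^{-2}$.*

The proof is in Appendix A.5. For Problem (1), this lower bound is matched.

**Theorem 4.3.** *Suppose (1) has rational data of total length $L\ge p^2$ and has a minimizer, with $q$ nonzero entries. Every nonzero entry of $X^\star$ and of $\nabla f(X^\star)$ has magnitude at least $2^{-Lp^{O(q)}}$. One can compute the graph and decide whether $\mu=0$ with $L^{O(1)}$ rational operations and comparisons. Both tasks are polynomial-time Turing equivalent to PosSLP.*

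The proof is in Appendix A.6. Consider instances with $O(p)$ edges, polynomial input length and $\mu>0$. By Remark 3.4 and Theorem 4.3, the worst value of $\log\log(1/\mu)$ among them lies between $\Omega(p)$ and $O(p\log p)$.

Finally, tiny margins disappear under a random perturbation of the penalty.

**Proposition 4.4.** *Let $S$ be a correlation matrix of any rank. If the weights $\lambda_{ij}$, $i<j$, are independent and positive with densities at most $\kappa$, then $\Pr(\mu\le t)\le\kappa p^4t$ for all $t\ge0$.*

The proof is in Appendix A.7.

## 5 Conclusions and Discussions

Approximating the MTP₂ estimator and finding its graph can differ exponentially in difficulty. On our instances FPN converges rapidly, yet its free set keeps changing for $2^{\Omega(p)}$ iterations. A polynomial-time algorithm for the exact graph would put PosSLP in P.

The results have limitations. They concern specially constructed inputs and exact supports. The delayed edge has no statistical significance and lies far below machine precision, so we report no experiments. The trajectory analysis covers the usual Armijo range $\alpha<1/2$, while [1] also permits larger values. For dense graphs, the worst value of $\log\log(1/\mu)$ is only located between $\Omega(p)$ and $O(p^2\log p)$.

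## Appendix A: Proofs

We repeatedly use the fact that a matrix in $\mathcal M^p$ with a connected graph has an entrywise positive inverse.

### A.1 Proof of Proposition 3.1

Extend the program to $a_0,\dots,a_{n-1}=2a-1$. For each $i\le j$, layer $m+1+j$ holds a group of four nodes: two of value $1$ and two of value $a_i$. The ones of group $0$ are the unit nodes. All four nodes of layer $m+1$ are products of the preceding units.

In later layers, each one is the product of the two ones of its group in the previous layer. A new group uses those of the preceding group. An old value is carried forward by multiplying each copy by its own one. A new value has the form $a_ia_{i'}$ or $a_i\cdot1\pm a_{i'}\cdot1$, using first copies for the first operand and second copies for the second. Every node then lies in at most eight triples. ∎

### A.2 Proof of Proposition 3.2

**The equations.** Gate variables are conditionally independent given the node variables, so $K(x)$ vanishes between them. Reading the remaining entries from the Gaussian density gives

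$$K_{u_ku_k'}=-\frac{x_k}{1-x_k^2}+\sum_{T\ni k}\sum_\chi\frac{\tau^4\chi_k}{(1+\chi_kx_k)^2R_{T,\chi}}=-\frac{x_k}{1-x_k^2}+\frac12\sum_{T\ni k}\partial_k\phi_T,$$

where $\phi_T=\sum_\chi\log R_{T,\chi}$. Summing over the four patterns removes every monomial except those whose three exponents are all even or all odd. Expanding the logarithm, for $T=\{i,j,k\}$,

$$\phi_T=-(4b+2b^2)(x_i^2+x_j^2+x_k^2)+\phi'+s_Tb^3x_ix_jx_k(8+\phi'').$$

Here $\phi'$ and $\phi''$ are power series in the three squares, vanishing to orders four and two in $x$, respectively. They are bounded on the complex polydisc of radius $1/7$, uniformly in $b\le1$. For $\phi''$, this holds because a monomial involving all three variables arises only from the third and higher terms of the logarithm.

The equation $K_{u_ku_k'}=0$ holds at dummy nodes, since both dummies of a triple have $x=0$. Every other node outside layer $0$ lies in ten triples. With $y=gx$, its equation becomes

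$$y_k=\sum_{T=\{i,j,k\}}s_T\,(1+\theta_{k,T}(y))\,y_iy_j. \tag{5}$$

The functions $\theta_{k,T}$ are continuous. Let $M_k$ be the largest $|y_j|$ over the triples containing $k$. If $M_k\le2g^3$, then $|\theta_{k,T}|=O(g^{-2}M_k^2)\le M_k$.

**A fixed point.** Put $V=2^{2^n}$, so that $|v_k|+1\le V$ for every node of the program. Define

$$T_l=(2g^3)^{2^l},\qquad \zeta_l=T_{\min(l,m)-1},\qquad \xi_l=41\zeta_l(25V^2)^{\max(l-m,0)},$$

the last two for $l\ge1$. Since $2g^3\le2^{-8}$ and $m\ge2n+1$, we have $\xi_l\le1/4$ for all $l$, and $VT_{m-1}\le1$.

Consider the box of vectors $w$ with $w_k=1$ on layer $0$ and $|w_k-v_k|\le\xi_l$ on layer $l\geq1$. For $w$ in this box, set

$$t_0=g^3,\qquad t_l=t_{l-1}^2w_{o_{l-1}}w_{o'_{l-1}},\qquad y_k=t_lw_k\ \text{ on layer }l.$$

Induction gives $0<2t_l\le T_l$. Hence $|y_k|\le T_{\min(l,m)}$ and $|\theta_{k,T}|\le\zeta_l$ on layer $l$. Dividing (5) by $t_l$ gives $w=\Phi(w)$, where

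$$\Phi_k(w)=\sum_{\text{terms of }k}s(1+\theta)\frac{w_iw_j}{w_{o_{l-1}}w_{o'_{l-1}}}+\sum s(1+\theta)\,w_jy_{k'}.$$

The second sum runs over the triples $\{k,j,k'\}$ with $k'$ in layer $l+1$. It has at most ten summands, each bounded by $4\zeta_l$. To see this, use $|w_j|\le2$ when $l\le m$, and $VT_m\le T_{m-1}$ when $l>m$.

For $l\le m$, the first sum is $1+\theta$, so $|\Phi_k-v_k|\le41\zeta_l=\xi_l$. For $l>m$, the denominator is at least $1/2$ and within $3\xi_{l-1}$ of $1$. Each quotient is therefore within $10V^2\xi_{l-1}$ of $v_iv_j$ and has magnitude at most $2V^2$. Thus

$$|\Phi_k-v_k|\le20V^2\xi_{l-1}+(4V^2+40)\zeta_l\le25V^2\xi_{l-1}=\xi_l.$$

Brouwer's theorem gives a fixed point, which solves (5).

Since $v_{\rm out}$ is a nonzero integer and $|w_{\rm out}-v_{\rm out}|\le1/4$, the output has the stated sign. Moreover $|x_{\rm out}|\le T_m/g\le T_{m-1}\le2^{-2^m}$, and $|x_k|\le T_0/g=2g^2$ for all $k$. The bound on $K-I$ follows from (3), because each node enters at most forty gates. ∎

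### A.3 Proof of Proposition 3.3

Twins have equal columns in $I+A_{\mathcal H}$, so $ZQ=Q$. Since $Q^\top Q=I$,

$$W=Z^{-1}+Q(K^{-1}-I)Q^\top. \tag{6}$$

The entry of $Q(K-I)Q^\top$ at $((u,s),(u',s'))$ is $ss'[K-I]_{uu'}/2$. It is $O(\tau^2)$ and vanishes on the non-edges of $\mathcal H$. Consequently $Z$ and $\bar X$ lie in $\mathcal M^p$, have graph $\mathcal H$, and equal $B+O(\eta)$. Their inverses equal $\Sigma_0+O(\eta)$, which gives $S=I+rA+O(\eta)$. In particular $S\succ0$.

By (6), forming $S$ requires only $Z^{-1}$ and the explicit entries of $K^{-1}$. Let $h$ be the indicator vector of the twins of gate variables. Then

$$Z=\Delta-\tau\mathbf 1\mathbf 1^\top+\tau hh^\top,$$

where $\Delta$ is block diagonal and has only four distinct blocks, each of order at most four. The Woodbury formula shows that the entries of $Z^{-1}$ have $O(\log p)$ bits.

The gradient $S-W$ at $\bar X$ vanishes on the diagonal and on $\mathcal H$. It equals $x_{\rm out}/2$ on $e$, and is negative on all other non-edges. If $v_{\rm out}<0$, this shows that $X^\star=\bar X$ and $0<\mu\le\sigma$.

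Suppose $v_{\rm out}>0$. For feasible $X$ with $\|X-\bar X\|\le1/2$, we have $0\prec X\preceq2I$, so

$$f(X)-f(\bar X)\ge-2\sigma\|X-\bar X\|+\tfrac18\|X-\bar X\|^2.$$

By convexity, $\|X^\star-\bar X\|\le16\sigma<\tau/2$. Hence all edges of $\mathcal H$ persist, and $(X^\star)^{-1}$ is entrywise positive. The gradient is then negative wherever $S_{ij}=0$, so these pairs remain non-edges.

Finally, $\bar X$ is the minimizer under the extra constraint $X_e=0$, but it is not optimal for (1). Therefore $-16\sigma\le X^\star_e<0$. ∎

### A.4 Proof of Theorem 4.1

Take $n=1$, and give the output the single term $(o_m,o_m',\pm1)$. These two programs produce $S^\pm$ with the same $\mathcal H$ and $e$, and with $p=\Theta(m)$. Part (a) follows from Propositions 3.2 and 3.3.

We analyze both instances together. Choose $r$ small in terms of $\alpha$, and then $p$ large. Write $F=\operatorname{supp}(\bar X)$, let $F'$ add the two positions of $e$, and set $\pi=\pi_F$ and $E_k=X_k-\bar X$. Define

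$$\psi(M)=[\Sigma_0M\Sigma_0]_{13},\qquad \psi_k=\psi(E_k),\qquad U=\pi(BNB).$$

For symmetric $M$ with $M_{13}=0$,

$$\psi(M)=r^2(M_{11}+M_{22}+M_{33})+(r+r^3)(M_{12}+M_{23}). \tag{7}$$

Since $U=BNB-(1-r^2)^{-2}N$, we have $\|U\|=O(r)$ and $\psi(U)=-2r^2/(1-r^2)^2$.

**Step 1: One iteration.** Let $\|M\|_*=\max|M_{ij}|/\omega_{ij}$, where $\omega_{ij}=1$ on the diagonal and the hub block, and $\omega_{ij}=\tau/r$ elsewhere. Then $\|MM'\|_*\le7\|M\|_*\|M'\|_*$, and the spectral norm is at most $4\|M\|_*$. Also $\|\bar X-I\|_*\le2r$.

We maintain three properties of $X=X_k$ and $E=E_k$:

- $X$ lies in $\mathcal M^p$ and is supported on $F'$;
- $\|E\|_*\le3r$;
- if $k\ge1$, the entries of $X$ on $\mathcal H$ are below $-\tau/2$.

They hold at $k=0$. Assume also that $\sigma\le\eta\|E\|$, which is verified in Steps 2 and 3.

For $k\ge1$, all of $F$ is free. All pairs outside $F'$ are restricted, since $S_{ij}=0<[X^{-1}]_{ij}$ there. Thus $\mathcal F:=\mathcal F_k$ is $F$ or $F'$. At $k=0$ every variable is free. However, $X_0$ is diagonal and the gradient is supported on $F'$, so the iteration is the same as with $\mathcal F=F'$.

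On $F'$, the gradient is $W-X^{-1}\pm\sigma N_e$. Let $Y$ be the unit step before clipping. The identity $2X-XWX=\bar X-EWE$ gives

$$Y-\bar X=\pi_{\mathcal F}\big(X\,\bar\pi_{\mathcal F}(W-X^{-1})\,X-EWE\big)+O(\sigma). \tag{8}$$

The matrices $X$, $X^{-1}$ and $W$ are $I+O(r)$ in $\|\cdot\|_*$, and $W-X^{-1}=WEX^{-1}$. Since $\pi_{\mathcal F}\bar\pi_{\mathcal F}=0$ and $\sigma\le g^2$, equation (8) yields

$$\|Y-\bar X\|_*=O(r^2),\qquad \|Y-\bar X\|=O(r\|E\|).$$

So the two hub edges of $Y$ equal $-r+O(r^2)$, and its other entries on $\mathcal H$ equal $-\tau(1+O(r))$. Only $e$ can be clipped, and clipping moves it towards $\bar X_e=0$. The three properties therefore persist.

The Hessian is $\mathrm{id}+O(r)$ in operator norm throughout this region. Expanding at $\bar X$ shows that the unit step decreases $f$ by $(1/2+O(r))\|E\|^2$. On $F'$ we have $\nabla f(X)=E+O(r\|E\|)$, so the bracket in (2) equals

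$$\|\pi_{\mathcal F}E\|^2+\|\bar\pi_{\mathcal F}E\|^2+O(r\|E\|^2)=(1+O(r))\|E\|^2.$$

As $\alpha<1/2$, the unit step is accepted. For small $r$ we also obtain $\|E_k\|\le10^{-k}/2$.

Linearizing (8) gives

$$Y-\bar X=\pi_{\mathcal F}(\bar XD\bar X)+O(\|E\|^2+\sigma),\qquad D=\bar\pi_{\mathcal F}(WEW). \tag{9}$$

Now replace $\bar X,W$ by $B,\Sigma_0$. Since $\{1,3\}$ is the only non-edge meeting a hub, $\bar\pi_{\mathcal F}(\Sigma_0E\Sigma_0)$ equals $\psi(E)N$, plus $E_eN_e$ when $\mathcal F=F$. The latter contributes nothing because $\pi(BN_eB)=0$. Using $U_e=0$ to account for clipping,

$$E_{k+1}=\psi_kU+O\big((\eta+\|E_k\|)\|E_k\|\big). \tag{10}$$

**Step 2: The first three iterations.** For $k\le3$, induction gives $X_k=\hat X_k+O(\eta)$, where

$$\hat X_0=I,\qquad \hat X_{k+1}=\hat X_k-\pi\big(\hat X_k\,\pi(\Sigma_0-\hat X_k^{-1})\,\hat X_k\big).$$

This recursion acts only on the hub block. It gives $\hat X_1=I-rA$ and

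$$[\hat X_2]_{11}=[\hat X_2]_{33}=1+r^2,\quad [\hat X_2]_{22}=\frac{1-6r^4}{1-2r^2},\quad [\hat X_2]_{12}=[\hat X_2]_{23}=-\frac{r(1-r^2-4r^4)}{1-2r^2}.$$

With $\hat E_k=\hat X_k-B$, it follows on that block that

$$\begin{aligned}
\hat E_2&=-r^4\operatorname{diag}(1,4,1)+3r^5A+O(r^6),\\
\hat E_2\Sigma_0\hat E_2&=r^8\operatorname{diag}(1,16,1)-11r^9A+O(r^{10}),\\
\hat d:=r^2-[\hat X_2^{-1}]_{13}&=8r^8+O(r^{10}).
\end{aligned}$$

The identity behind (8) gives $\hat E_3=\hat d\,\pi(\hat X_2N\hat X_2)-\pi(\hat E_2\Sigma_0\hat E_2)$. Hence $\|\hat E_3\|=O(r^8)$, and by (7),

$$\psi(\hat E_3)=-16r^{10}-(18-22)r^{10}+O(r^{11})=-12r^{10}+O(r^{11}).$$

The matrices $\hat E_0,\dots,\hat E_3$ are nonzero and their norms do not depend on $p$. Thus $\sigma\le\eta\|E_k\|$ holds for $k\le3$. Moreover $\psi_3\le-r^{10}$, and at $k=3$ we have

$$\|E_k\|\le r^7,\qquad \|E_k\|\le r^{-3}|\psi_k|. \tag{11}$$

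**Step 3: Persistent oscillation.** Let $k^*$ be the largest integer with $\sigma\le\tau^3r^{2k^*+4}$. Since $\sigma\le2^{-2^m}$, we have $k^*=2^{\Omega(p)}$.

Under (11), estimate (10) becomes $E_{k+1}=\psi_k(U+O(r^4))$. Therefore

$$-3r^2\le\psi_{k+1}/\psi_k\le-r^2,\qquad \|E_{k+1}\|=O(r|\psi_k|),$$

and (11) holds at $k+1$. By induction, for $3\le k\le k^*$,

$$(-1)^k\psi_k\ge r^{2k+4},\qquad \sigma\le\tau^3|\psi_k|\le\tau^3\|E_k\|. \tag{12}$$

The second inequality supplies the assumption of Step 1 at each stage. Together with $\|X^\star-\bar X\|\le16\sigma\le\|E_k\|$, this proves (b).

**Step 4: The effect on $e$.** Let $k_1=\lceil12\log_{10}p\rceil$ and $k_1\le k\le k^*$. Then $\|E_k\|\le\tau^3$, so the error in (9) is $O(\tau^3\|E_k\|)$. Let $\mathcal N$ consist of the non-edges of $\mathcal H$ other than $\{1,3\}$, and define

$$\Gamma_k=\pi_{\mathcal N}(WE_kW),\qquad d_k=[WE_kW]_{13},\qquad a_k=[X_k]_e.$$

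By (11), $d_k=(1+o(1))\psi_k$. Here and below, $o(\cdot)$ refers to $p\to\infty$, uniformly in $k$.

In (9) we have $D=d_kN+D'$, where $D'$ is $\Gamma_k$ with its $e$ entries removed if $e$ is free. Also $\bar XD'\bar X=D'+O(\eta\|\Gamma_k\|)$. Entries of $\bar X$ between hubs and other vertices equal $-\tau$, so $\bar XN\bar X$ equals $2\tau^2$ on $\mathcal N$. Thus $a_{k+1}=0$ if $e$ is restricted, and otherwise

$$a_{k+1}=\min\big\{0,\ 2\tau^2d_k+O(\eta\|\Gamma_k\|+\tau^3\|E_k\|)\big\}. \tag{13}$$

For $M$ supported on $F$, we have $\pi_{\mathcal N}(WMW)=O(\eta\|M\|)$. Apply this to $M=\pi(\bar XD'\bar X)$, and use $W\bar XN\bar XW=N$. Then (9) gives

$$\Gamma_{k+1}=-d_kC+O\big(|a_{k+1}|+\eta^2\|\Gamma_k\|+\tau^3\|E_k\|\big),\qquad C=\pi_{\mathcal N}\big(W\,\bar\pi_F(\bar XN\bar X)\,W\big). \tag{14}$$

The matrix $\bar\pi_F(\bar XN\bar X)$ equals $\bar X_{11}\bar X_{33}$ on $\{1,3\}$ and $2\tau^2$ on $\mathcal N$. The block of $W$ between hubs and other vertices is $O(\eta)$, so $\|C\|=O(\eta^2)$. All factors defining $C$ are entrywise nonnegative, so for $e=\{i,j\}$,

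$$C_e\ge2\tau^2W_{ii}W_{jj}\ge\tau^2.$$

Equations (13) and (14) imply $\|\Gamma_{k+1}\|=O(\eta^2\|E_k\|+\eta\|\Gamma_k\|)$. Apply this twice, starting from the trivial bound $\|\Gamma_{k-2}\|=O(\|E_{k-2}\|)$. For $k\ge k_1+2$, we get

$$\|\Gamma_k\|=O(\eta^2\|E_{k-2}\|)=O(\eta^2r^{-7}|\psi_k|).$$

Since $\eta^3=\tau^2/p$, the error in (13) is $o(\tau^2|\psi_k|)$. So is the error in (14) when $a_{k+1}=0$. Finally,

$$[\nabla f(X_{k+1})]_e=[\Gamma_{k+1}]_e+O(\|E_{k+1}\|^2+\sigma).$$

By (12), this gradient has the sign of $-\psi_k$ whenever $a_{k+1}=0$.

Let $k\ge k_1+2$ be even, with $k<k^*$. Then $\psi_k>0$, so $a_{k+1}=0$ whether or not $e$ is free. The gradient at $e$ is negative at iteration $k+1$, so $e$ is restricted and $a_{k+2}=0$. Since $\psi_{k+1}<0$, the gradient is positive at iteration $k+2$, so $e$ is free. As $k_1+5\le4\log_2p$ for large $p$, this proves (c). ∎

### A.5 Proof of Theorem 4.2

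Take $r=1/40$. Part (a) follows from Propositions 3.1 and 3.3. Write $W^\star=(X^\star)^{-1}$ and $e=\{i,j\}$.

For (b), append an index $0$ with

$$S_{00}=1+\tau^2S_{ii},\qquad S_{0i}=\tau S_{ii},\qquad S_{0j}=\tau S_{ij},$$

and zeros elsewhere in its row. Let $X'$ be $X^\star$, padded with zeros, plus $vv^\top$, where $v_0=-1$, $v_i=\tau$, and the other entries of $v$ vanish. This is an M-matrix in which $0$ is adjacent only to $i$. Its inverse has old block $W^\star$, new diagonal entry $S_{00}$, and entries $\tau W^\star_{il}$ at $(0,l)$.

The new gradient entries are zero at $(0,0)$ and $(0,i)$, equal to $\tau[\nabla f(X^\star)]_e$ at $(0,j)$, and negative elsewhere. So $X'$ is optimal. Since $X'_{0j}=0$, its margin vanishes exactly when $e$ is an edge of $X^\star$.

For (c), put $S'=S+r^2N+p^{-2}A_{\mathcal H+e}$. Then $S'-W^\star$ vanishes on the diagonal and equals $p^{-2}$ on the edges of $X^\star$. It equals $p^{-2}-\sigma$ on $e$ if $e$ is absent, and is $O(\eta)$ on the other non-edges. These are the optimality conditions for minimizing

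$$-\log\det X+\langle S',X\rangle+p^{-2}\sum_{i\ne j}|X_{ij}|$$

over all $X\succ0$. Thus $X^\star$ is the graphical lasso estimate for $S'$. Being an M-matrix, it also solves the corresponding Problem (1). Both modified inputs have $O(\log p)$-bit entries and lie within $1/10$ of the identity. ∎

### A.6 Proof of Theorem 4.3

Put $G=S-\lambda$.

**Separation.** We use the following bound [20]. Consider $s$ polynomial equations and strict inequalities in $k$ variables, of degree at most $d\ge2$, with $\ell$-bit integer coefficients. If they have a real solution, they have one of norm at most $2^{(\ell+\log s)d^{O(k)}}$.

By strict convexity, $X^\star$ is the only symmetric matrix supported on $\operatorname{supp}(X^\star)$ that has positive leading minors and satisfies $\operatorname{adj}(X)_{ij}=G_{ij}\det X$ on that support. Adjoin the equation $zX_{ij}=1$ for a nonzero entry, or $z(G_{ij}\det X-\operatorname{adj}(X)_{ij})=\det X$ for a nonzero gradient entry. The bound gives $|z|\le2^{Lp^{O(q)}}$.

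**Initialization.** Let $1-\nu$ be the maximum of $0$ and the ratios $G_{ij}/\sqrt{G_{ii}G_{jj}}$ over pairs outside $\mathcal E$. Optimality and $(X^\star)^{-1}\succ0$ imply $\nu>0$, and rationality then gives $\nu\ge2^{-O(L)}$. Since $X^\star\in\mathcal M^p$,

$$p=\langle G,X^\star\rangle\ge\nu\sum_iG_{ii}X^\star_{ii}.$$

Also $\operatorname{tr}(X^\star)^{-1}=\operatorname{tr}G$. Hence $R^{-1}I\preceq X^\star\preceq RI$ for a known $R=2^{O(L)}$. Apply the ellipsoid method [21] on the feasible matrices with spectrum in $[1/(2R),2R]$. By strong convexity, it finds a point within $(2R)^{-6}$ of $X^\star$ in polynomial time.

**Newton steps.** Let $X_+$ minimize the quadratic Taylor model of $f$ at $X$ under the sign and zero constraints. Adding the variational inequalities for $X_+$ and $X^\star$ gives, with $\Delta=X_+-X^\star$ and $H=\nabla^2f(X)$,

$$\langle\Delta,H\Delta\rangle\le\langle\nabla f(X^\star)-\nabla f(X)-H(X^\star-X),\Delta\rangle.$$

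Therefore $\|\Delta\|\le(2R)^5\|X-X^\star\|^2$. After $L^{O(1)}$ steps, both $X^\star$ and its gradient are known to within a quarter of the separation bound for $q=p^2$. Repeated squaring computes that bound, and comparisons then determine all zero entries.

**Solving each model exactly.** After eliminating the diagonal variables, the model is

$$\min_{z\ge0}\ \tfrac12z^\top Hz+h^\top z,$$

where the spectrum of $H$ lies in $[\kappa^{-1},\kappa]$ with $\kappa=2^{O(L)}$. If $h=0$, then $z=0$. Otherwise rescale so that $\max_i|h_i|=1$. Some coordinate of the solution $z$, or of its slack $Hz+h$, is then at least $1/(2\kappa p)$.

Round $H$ and $h$ to $O(L)$ bits by bisection, and solve the rounded convex quadratic program exactly in polynomial time [22]. For rounded data $H',h'$ with solution $z'$, the variational inequalities give

$$\|z'\|\le2\kappa\|h'\|,\qquad \|z-z'\|\le\kappa(\|H-H'\|\,\|z'\|+\|h-h'\|).$$

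This precision therefore certifies that some $z_i$ or some slack coordinate is positive. In the first case, drop that constraint and eliminate $z_i$. In the second, fix $z_i=0$. Schur complements and principal submatrices preserve the spectral bounds, so at most $p^2$ rounds solve the model.

Polynomially many rational operations and comparisons can be simulated in polynomial time with a PosSLP oracle [10]. Theorem 4.2 gives the converse reductions. ∎

### A.7 Proof of Proposition 4.4

Fix $e\notin\mathcal E$ and condition on all other weights. Let $X^0$ be the minimizer with $e$ added to $\mathcal E$. The number $\theta=S_e-[(X^0)^{-1}]_e$ does not depend on $\lambda_e$. If $\lambda_e\ge\theta$, then $X^\star=X^0$ and $|[\nabla f(X^\star)]_e|=\lambda_e-\theta$.

Otherwise $X^\star_e<0$, and $\Delta=\nabla f(X^\star)-\nabla f(X^0)$ satisfies $|\Delta_e|=\theta-\lambda_e$. The inverses of both minimizers have trace $p$, so $X^\star,X^0\succeq I/p$. Using $X^\star-X^0=X^\star\Delta X^0$ and the optimality conditions,

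$$\frac{2(\theta-\lambda_e)^2}{p^2}\le\langle\Delta,X^\star-X^0\rangle\le-\langle\nabla f(X^0),X^\star\rangle\le2(\theta-\lambda_e)|X^\star_e|.$$

In both cases, the contribution of $e$ to the margin is at least $|\lambda_e-\theta|/p^2$. This is at most $t$ with probability at most $2\kappa p^2t$. A union bound over fewer than $p^2/2$ pairs completes the proof. ∎
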